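# Optimal Rates for the Bayesian Adaptive Reconstruction of Profile Optimizers under Separable Matérn Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a function of a scalar decision parameter and of several nuisance variables, we ask how fast the maximizer over the nuisance variables can be reconstructed, as a function of the parameter, from sequential exact evaluations. The function is drawn from a known separable Matérn prior of smoothness $\nu$ on the unit cube. With $n$ evaluations on average, the smallest Bayes risk in $L^p$, $1\le p<\infty$, is $n^{-\beta+o(1)}$. Here $\beta=\nu/(p(1-\nu))$ for $\nu<1$, $\beta=\infty$ for $\nu=1$, and $\beta=\max\{\nu-1,1/(\nu-1)\}$ for $\nu>1$. The exponent does not depend on the number of nuisance variables, and it is not monotone in the smoothness. For the Matérn 3/2 prior and the $L^2$ norm, the profile optimizer can be learned with exponent $2$, while the best fixed designs have exponent $3/4$ and the profile optimum itself has exponent $3/2$. We also show that for $\nu<2$ the profile optimizers almost surely form a set of dimension less than one.

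**Key words.** profile optimizer, Gaussian random field, sequential design, active learning, average-case complexity, separable kernel

**AMS subject classifications.** 62L05, 60G15, 60G60, 65Y20, 90C31

## 1. Introduction.

Many design studies call for the solution of a whole family of optimization problems, one for each value of a parameter. When the objective $f$ depends on a decision parameter $\alpha\in A$ and on nuisance variables $v\in V$, the family is summarized by the *profile optimum* and the *profile optimizer*,
$$f^\star(\alpha)=\max_{v\in V}f(\alpha,v),\qquad v^\star_f(\alpha)\in\arg\max_{v\in V}f(\alpha,v).\tag{1.1}$$
Ginsbourger et al. [9] proposed to reconstruct both from few evaluations by means of a Gaussian random field model, and introduced the profile expected improvement (PEI) criterion for choosing the evaluation points. Their case study has a scalar $\alpha$ and a separable Matérn kernel of smoothness $3/2$. There the advantage of PEI was clear for $f^\star$ and smaller for $v_f^\star$, and they suggested that strategies aimed at the optimizer might do much better.

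Our aim is to determine how well any strategy can do on the optimizer. Since $v_f^\star$ is defined through a derivative of $f$ and may jump, one expects it to be harder to learn than $f^\star$. One also expects a smoother prior to make the task easier. Both expectations can fail. For a scalar $\alpha$, exact evaluations, a separable Matérn prior, the $L^2$ risk, and $n$ evaluations on average, we obtain the following optimal rates, up to factors $n^{o(1)}$.

- At smoothness $3/2$, the optimizer is learned at rate $n^{-2}$ and the optimum only at rate $n^{-3/2}$.
- At the same smoothness, sequential design does not improve the exponent for the optimum. For the optimizer it improves the rate from $n^{-3/4}$ to $n^{-2}$.
- The rate for the optimizer deteriorates to $n^{-1}$ at smoothness $2$, and it is still only $n^{-3/2}$ at smoothness $5/2$.

Informally, the mechanism for $1<\nu<2$ is the following. Moving $\alpha$ by $\eta$ tilts the function $f(\alpha,\cdot)$ by a slope of order $\eta$. Over a distance $r$, this tilt competes with random fluctuations of order $r^\nu$, so the maximizer stays in place, at resolution $r$, until $\eta\approx r^{\nu-1}$. At that resolution the optimizer is a step function with only about $r^{-(\nu-1)}$ steps. We show that each step can be found, and its endpoints located, with $r^{-o(1)}$ evaluations.

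The paper is organized as follows. Section 2 sets out the model, establishes a stability estimate for the maximizer of a Gaussian field, and treats fixed designs. Section 3 states the main theorem, constructs a strategy attaining the optimal exponent, and proves the matching lower bounds. Section 4 applies the results to the usual kernels and to the shape of the optimizer. Section 5 concludes.

## 2. Profile reconstruction in the static framework.

### 2.1. Prior, strategies, and risks.

Let $A=[0,1]$ and $V=[0,1]^b$ with $b\ge1$, and write $\mathbf x=(x_0,\dots,x_b)=(\alpha,v)$. The objective is a continuous centered Gaussian field $Z$ on $A\times V$ with covariance
$$k(\mathbf x,\mathbf x')=\prod_{i=0}^b k_i(x_i-x_i').\tag{2.1}$$
Each $k_i$ is a Matérn kernel of smoothness $\nu>0$, meaning that its spectral density is a positive multiple of $(a_i^2+y^2)^{-\nu-1/2}$ for some $a_i>0$. We normalize $k_0(0)=1$. All *slices* $Y=Z(\alpha,\cdot)$ then have covariance $k_V=\prod_{i\ge1}k_i$. Throughout,
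$$\gamma=\min(\nu,1),\qquad\theta=\nu-\gamma,\qquad q=\lfloor\nu\rfloor+1.$$

We write $|\cdot|$ for the maximum norm and $|\cdot|_2$ for the Euclidean norm. Cubes are closed and parallel to the axes, and a *dyadic* length is one of $1,\frac12,\frac14,\dots$. Positive constants $c,C$ may depend on $k$ and $p$ and may change from line to line. For a continuous $y:V\to\mathbb R$, let $a(y)$ be its lexicographically smallest maximizer. Put $v^\star(\alpha)=a(Z(\alpha,\cdot))$ and $Z^\star(\alpha)=\max_V Z(\alpha,\cdot)$.

A *strategy* evaluates $Z$ without noise at points chosen measurably from the previous observations and an independent random seed. It stops after $N$ evaluations and returns an estimate $\hat v:A\to V$. For $1\le p<\infty$, define
$$e_p(n)=\inf\Big\{\big(\mathbb E\|\hat v-v^\star\|_{L^p(A)}^p\big)^{1/p}:\ \mathbb EN\le n\Big\}.$$
Counting evaluations on average is the usual convention in average-case complexity [17]. Let $e_p^{\rm fix}(n)$ be the same infimum over fixed designs of $n$ points. Let $e_p^{\rm val}(n)$ be the analogue of $e_p(n)$ for estimating $Z^\star$.

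The reproducing kernel Hilbert spaces (RKHSs) $\mathcal H$ of $k$ and $\mathcal H_V$ of $k_V$ are tensor products of the Sobolev space $H^{\nu+1/2}[0,1]$, with equivalent norms. They contain the polynomials. For a fixed smooth compactly supported $\varphi$, scaling gives, uniformly in $z$,
$$\big\|\mathbf x\mapsto\varphi((x_i-z)/r)\big\|\le Cr^{-\nu}\qquad(0<r\le1).\tag{2.2}$$

Besides the Cameron–Martin formula, we use two standard facts.

**(G1)** For a centered Gaussian element of a separable Banach space, every ball centered at a point of its RKHS has positive probability [18].

**(G2)** Given the data of a strategy, the field is Gaussian, with the kriging covariance of the realized design [17]. Hence, if $L$ is a value or a derivative at a point determined by the data, the conditional standard deviation of $LZ$ is at least $|Lh|/\|h\|$ for every nonzero $h$ in the RKHS that vanishes on the design.

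### 2.2. Regularity of the sample paths.

For a cube $Q$, let $\Pi_Q$ denote tensor Lagrange interpolation of coordinate degree $q$ on the regular grid of $Q$. It uses a bounded number of evaluations. Define
$$\omega(x)=\sum_{j\ge0}(1+j)2^{-\nu j}\min(1,2^jx).$$
This function is continuous, nondecreasing, and concave, and it vanishes only at $0$. Thus $\omega(|v-w|)$ is a metric. Moreover, $\omega(x)\le Cx^\gamma\log^2(e/x)$ on $(0,1]$.

**Lemma 2.1.** *There is a random variable $\Xi$, with $\mathbb P(\Xi>u)\le Ce^{-cu^2}$, for which the following hold almost surely.*

(i) *For all $\alpha,\alpha',v,w$,*
$$|Z(\alpha,v)-Z(\alpha,w)-Z(\alpha',v)+Z(\alpha',w)|\le C\Xi\,\omega(|\alpha-\alpha'|)\,\omega(|v-w|).$$

(ii) *On every cube $Q$ of side $r$, in $A\times V$ or in a slice, $|Z-\Pi_QZ|\le C\Xi r^\nu\log^C(e/r)$. If $\nu>1$, then also $|\nabla(Z-\Pi_QZ)|\le C\Xi r^{\nu-1}\log^C(e/r)$.*

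(iii) *Derivatives of total order $m<\nu$ exist and vary by at most $C\Xi r^{\min(\nu-m,1)}\log^C(e/r)$ over a distance $r\le1$. If $\nu>1$, then $\partial_\alpha\partial_{v_1}Z$ exists and is continuous.*

*Proof.* Cut each frequency axis into the bands $\{|y|\le1\}$ and $\{2^{j-1}<|y|\le2^j\}$, $j\ge1$. This gives $Z=\sum_{\mathbf j\in\mathbb N^{b+1}}Z_{\mathbf j}$ with smooth stationary terms. The standard deviation of $\partial^{\mathbf m}Z_{\mathbf j}$ is at most $Cs$, where $s=\prod_i2^{(m_i-\nu)j_i}$, and its canonical metric is at most $Cs2^{\max j_i}|\mathbf x-\mathbf x'|$. Dudley's bound, the Borell–TIS inequality [1], and a union bound give a variable $\Xi$ with the stated tail such that
$$\|\partial^{\mathbf m}Z_{\mathbf j}\|_\infty\le\Xi\prod_i(1+j_i)2^{(m_i-\nu)j_i}\quad\text{for all }\mathbf j\text{ and all }\mathbf m\in\{0,\dots,q\}^{b+1}.\tag{2.3}$$

Changing one coordinate of $v$ at a time, we bound the mixed increment of $Z_{\mathbf j}$ by
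$$C\Xi\Big(\prod_i(1+j_i)2^{-\nu j_i}\Big)\min(1,2^{j_0}|\alpha-\alpha'|)\sum_{i\ge1}\min(1,2^{j_i}|v-w|).$$
Summation gives (i). For $\nu>1$, (2.3) also gives uniform convergence of the series for $\partial_\alpha\partial_{v_1}Z$.

Now group the terms with $\max_ij_i=j$. The derivatives of total order $m\le q$ of this group are bounded by $\Xi(1+j)^{2b+2}2^{(m-\nu)j}$. Using orders $m$ and $m+1$ and summing over $j$ gives (iii). For (ii), sum over the groups the bounds
$$\|f-\Pi_Qf\|_\infty\le C\min(\|f\|_\infty,r^q\|D^qf\|_\infty),\qquad\|\nabla(f-\Pi_Qf)\|_\infty\le C\min(\|Df\|_\infty,r^{q-1}\|D^qf\|_\infty),$$
which follow from Taylor's formula. ∎

### 2.3. Stable points: Where the maximizer can move.

By Lemma 2.1(i), a maximizer of one slice is almost a maximizer of nearby slices, with a tolerance that grows with the distance to the competing point. This suggests the following notion, modeled on Ekeland's variational principle [8].

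**Definition 2.2.** *For $t>0$ and dyadic $r$, the set of stable points of a continuous $y:V\to\mathbb R$ is*
$$\mathcal S_y(t,r)=\{v\in V:\ y(w)\le y(v)+t\max(r,|w-v|)^\gamma\ \text{ for all }w\in V\}.$$
*The number of dyadic cubes of side $r$ that meet this set is denoted by $M_y(t,r)$.*

**Proposition 2.3.** *There are constants $C_0,C_1\ge1$ such that every slice $Y$ satisfies the following.*

(i) $\mathbb P(\operatorname{diam}\mathcal S_Y(t,r)>C_0r)\le Ctr^{-\theta}\log^2(e/r)$.

(ii) *If $m\ge1$ is an integer, $u\ge1$, $L\ge2C_1$, and $C_1^m\,u\,tr^{-\theta}\log(e/r)\le1$, then*
$$\mathbb P(M_Y(t,r)\ge L)\le(C_1/L)^m+r^{-b}e^{-u}.$$

The proof subtracts a penalty of small RKHS norm that pulls the maximizer toward a given stable point. That such shifts change probabilities little is classical [12], and it is a standard tool for persistence problems [2].

*Proof.* Let $h\in\mathcal H_V$ with $\|h\|\le\kappa$, and let $u\ge1$ satisfy $\kappa u\le1$. By the Cameron–Martin formula, the law of $Y-h$ has density at most $e^{\kappa\max(\xi,0)}$ with respect to that of $Y$, where $\xi$ is standard normal. This is at most $1+2\kappa u$ when $\xi\le u$, and at most $1+\kappa\xi e^\xi$ otherwise. Hence, for every Borel set $B$,
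$$\mathbb P(Y-h\in B)\le(1+2\kappa u)\,\mathbb P(Y\in B)+C\kappa e^{-u}.\tag{2.4}$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $[-1,1]$ and to $1$ outside $(-2,2)$. Put
$$g(x)=3r^\gamma+5\sum_{R\text{ dyadic},\ R\ge r}R^\gamma\chi(x/R).$$
Then $g=3r^\gamma$ on $[-r,r]$. Also $g(x)\ge(r+|x|)^\gamma$ on $[-1,1]$: for $|x|\ge2r$, use the term with $2R\le|x|<4R$. Finally, $|g'(x)|\le C|x|^{\gamma-1}$, so $g$ is $\gamma$-Hölder with a constant independent of $r$.

For a dyadic cube $Q$ of side $r$ and center $z$, set
$$h_Q(w)=2t\sum_{i=1}^bg(w_i-z_i),\qquad U_Q=\{w\in V:h_Q(w)\le12btr^\gamma\}.$$
By (2.2), $\|h_Q\|\le\kappa:=Ctr^{-\theta}\log(e/r)$. The set $U_Q$ lies within $(6b)^{1/\gamma}r$ of $z$, so each point belongs to at most $C$ of these sets. We need two implications:
$$Q\cap\mathcal S_Y(t,r)\ne\emptyset\ \Longrightarrow\ a(Y-h_Q)\in U_Q,\tag{2.5}$$
$$a(Y)\in U_Q\ \Longrightarrow\ a(Y-h_Q)\in U_Q.\tag{2.6}$$
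Let $w=a(Y-h_Q)$. If $v\in Q$ is stable, then
$$h_Q(w)-h_Q(v)\le Y(w)-Y(v)\le t(r+|w-z|)^\gamma\le h_Q(w)/2.$$
Since $h_Q(v)=6btr^\gamma$, this proves (2.5). The inequality $h_Q(w)-h_Q(a(Y))\le Y(w)-Y(a(Y))\le0$ proves (2.6).

For (i), take $C_0=2(6b)^{1/\gamma}+1$. If the diameter exceeds $C_0r$, then some $Q$ meets $\mathcal S_Y(t,r)$ while $a(Y)\notin U_Q$. By (2.4)–(2.6), the probability of this is at most
$$\sum_Q\big[\mathbb P(a(Y-h_Q)\in U_Q)-\mathbb P(a(Y)\in U_Q)\big]\le C\kappa u+C\kappa r^{-b}e^{-u}.$$
Take $u=1+b\log(1/r)$. If $\kappa u>1$, the claim is trivial.

For (ii), the Hölder bound on $g$ gives $\mathcal S_Y(t,r)\subset\mathcal S_{Y-h_Q}(C_1t,r)$ when $C_1$ is large enough. Write $P(t)=\mathbb P(M_Y(t,r)\ge L)$. By (2.5), then (2.4) and the bounded overlap of the $U_Q$,
$$L\,P(t)\le\sum_Q\mathbb P\big(a(Y-h_Q)\in U_Q,\ M_{Y-h_Q}(C_1t,r)\ge L\big)\le C_1P(C_1t)+C_1r^{-b}e^{-u}.$$
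For large enough $C_1$, the hypothesis allows us to apply this inequality at $t,C_1t,\dots,C_1^{m-1}t$. Since $C_1/L\le1/2$, the claim follows. ∎

### 2.4. Plug-in approach: What fixed designs achieve.

The next result provides the two benchmarks for section 3.

**Theorem 2.4.** *Under the prior (2.1), and for $1\le p<\infty$, we have $e_p^{\rm val}(n)=n^{-\nu+o(1)}$, and fixed designs attain this rate. Moreover, $e_p^{\rm fix}(n)\ge n^{-\nu/p-o(1)}$. If $p\ge\nu$, then $e_p^{\rm fix}(n)=n^{-\nu/p+o(1)}$.*

The lower bounds use separability. Let $\psi\in\mathcal H_V$ have norm one. The kernel $k_V-\psi\otimes\psi$ reproduces $\psi^\perp$, so we may write
$$Z(\alpha,v)=W(\alpha)\psi(v)+Z'(\alpha,v),\tag{2.7}$$
where $W$ has covariance $k_0$, the field $Z'$ is independent of $W$, and the slices of $Z'$ have RKHS $\psi^\perp$. Let $\mathcal F'$ be generated by the seed, the data, the whole of $Z'$, and the values of $W$ at the $\alpha$-coordinates of the design. Call $\alpha$ *$\rho$-free* if it is at distance more than $\rho$ from all these coordinates. Given $Z'$, a strategy for $Z$ is a strategy for $W$. Thus (G2) and (2.2) show that, given $\mathcal F'$,
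$$W(\alpha)\text{ is Gaussian with standard deviation at least }c\rho^\nu\text{ whenever }\alpha\text{ is }\rho\text{-free}.\tag{2.8}$$

Before proving Theorem 2.4, we quantify the difficulty of locating a jump.

**Lemma 2.5.** *There are constants $c_1,c_2>0$ such that, for all small $\rho$, every strategy, and every $\alpha$,*
$$\mathbb P\big(|\hat v(\alpha)-v^\star(\alpha)|\ge\tfrac16\big)\ge\frac{c_1\rho^\nu}{\log(1/\rho)}-c_2\,\mathbb P(\alpha\text{ is not }\rho\text{-free}).$$

*Proof.* Let $V_0=\{v_1\le1/3\}$ and $V_1=\{v_1\ge2/3\}$. In (2.7), take a smooth function $\psi$ of $v_1$ with $0\le\psi\le c_0$, equal to $0$ on $V_0$ and to $c_0>0$ on $V_1$. Write the polynomial $f_1=100(v_1-\frac12)^2$ as $w_1\psi+f_1'$ with $f_1'\perp\psi$. By (G1), the event $T=\{\|Z'(\alpha,\cdot)-f_1'\|_\infty\le1\}$ has a positive probability that does not depend on $\alpha$.

Put $\Gamma=\max_{V_1}Z(\alpha,\cdot)-\max_{V_0}Z(\alpha,\cdot)$. Then $\Gamma=c_0(W(\alpha)-w_1)+\Gamma'$, where $\Gamma'$ depends only on $Z'$ and $|\Gamma'|\le2$ on $T$. Hence
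$$\mathbb P(T,\ |\Gamma|\le t)\ge ct\qquad(0<t\le1).\tag{2.9}$$
On $T\cap\{|\Gamma|\le1\}$ we have $\|Z(\alpha,\cdot)-f_1\|_\infty\le4$. Since $\max f_1=25$ and $f_1<3$ off $V_0\cup V_1$, the point $v^\star(\alpha)$ then lies in $V_1$ if $\Gamma>0$ and in $V_0$ if $\Gamma<0$. The estimate is at distance at least $1/6$ from one of these two sets. So, on $T$, the conditional probability given $\mathcal F'$ of an error of at least $1/6$ is at least
$$\min\{\mathbb P(0<\Gamma\le t\mid\mathcal F'),\ \mathbb P(-t\le\Gamma<0\mid\mathcal F')\}.\tag{2.10}$$

Take $L=\log(1/\rho)$ and $t=\rho^\nu/L$. If $\alpha$ is $\rho$-free, then $\Gamma$ is conditionally $\mathcal N(m,\sigma^2)$ with $\sigma\ge c\rho^\nu$. When $|m|\le\sigma L$, its densities at $x$ and $-x$, for $|x|\le t$, have ratio at most $e^{2|m|t/\sigma^2}\le C$. When $|m|>\sigma L$, we have $\mathbb P(|\Gamma|\le t\mid\mathcal F')\le e^{-L^2/4}$. In both cases (2.10) is at least $c\,[\mathbb P(|\Gamma|\le t\mid\mathcal F')-e^{-L^2/4}]$. Take expectations over $T\cap\{\alpha\text{ is }\rho\text{-free}\}$, and use (2.9) and $e^{-L^2/4}=o(t)$. ∎

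*Proof of Theorem 2.4.* Take $\rho=1/(4n)$. For a fixed design, the $\rho$-free points form a deterministic set of measure at least $1/2$. Lemma 2.5 then gives the lower bound on $e_p^{\rm fix}$. For any strategy with $\mathbb EN\le n$, this set has expected measure at least $1/2$. With $\psi$ constant in (2.7), we have $Z^\star=\psi W+(Z')^\star$, so (2.8) gives $e_p^{\rm val}(n)\ge cn^{-\nu}$.

For the upper bounds we use Smolyak's construction [16]. Let $I_m$ be univariate piecewise Lagrange interpolation of degree $q$ on $2^m$ equal intervals, and let $\Delta_m=I_m-I_{m-1}$ with $I_{-1}=0$. Then $\|\Delta_mf\|_\infty\le C\|f\|_\infty$, and $\|\Delta_mf\|_\infty\le C2^{-qm}\|f^{(q)}\|_\infty$ for $m\ge1$. Applying these bounds coordinatewise to (2.3) gives
$$\|(\Delta_{m_0}\otimes\dots\otimes\Delta_{m_b})Z\|_\infty\le C\Xi\prod_i(1+m_i)2^{-\nu m_i}.$$
The sum $\hat Z$ of these terms over $\sum m_i\le M$ uses at most $CM^b2^M$ fixed points. Thus $n$ points give $\|Z-\hat Z\|_\infty\le\Xi n^{-\nu+o(1)}$, and the same bound holds for $\|Z^\star-\hat Z^\star\|_\infty$.

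On $\{\Xi\le\log n\}$ this error is at most a deterministic $\delta=n^{-\nu+o(1)}$. The plug-in estimate $\hat v(\alpha)=a(\hat Z(\alpha,\cdot))$ then belongs to $\mathcal S_{Z(\alpha,\cdot)}(2\delta r^{-\gamma},r)$ for every dyadic $r$. By Proposition 2.3(i),
$$\mathbb P(\Xi\le\log n,\ |\hat v(\alpha)-v^\star(\alpha)|>C_0r)\le C\delta r^{-\nu}\log^2(e/r).$$
Multiply by $r^p$ and sum over dyadic $r\ge\delta$. For $p\ge\nu$ this gives $\mathbb E|\hat v(\alpha)-v^\star(\alpha)|^p\le n^{-\nu+o(1)}$, uniformly in $\alpha$. ∎

## 3. Adaptive design of experiments for profile optimizers.

### 3.1. Problem setup: How much can be gained.

Several lines of work bear on this question. Profile extrema have been used for uncertainty quantification in [3], and sequential criteria for profile or contextual optimization have been developed in [6, 9, 14, 19]. The convergence theorem of [9] concerns density of the design and gives no rate. We know of no earlier optimal rate for the location of a profile optimizer under a Gaussian prior.

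For a single optimization problem, adaptivity is known to be very effective. The extremum of Brownian motion can be approximated faster than any power of $n$ [4], and indeed to accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations on average [10]. Branch and bound is also very fast for smooth Gaussian fields with a nondegenerate maximum [7]. Our search within a slice follows that principle, but it must retain the maximizers of all nearby slices as well. Our refinement in $\alpha$ follows the active learning idea of sampling only where the answer remains ambiguous [5].

Define
$$\beta_p(\nu)=\begin{cases}\dfrac{\nu}{p(1-\nu)},&0<\nu<1,\\[2mm]\infty,&\nu=1,\\[1mm]\dfrac1{\nu-1},&1<\nu\le2,\\[2mm]\nu-1,&\nu>2.\end{cases}$$

**Theorem 3.1.** *Let $Z$ have the separable Matérn covariance (2.1) on $[0,1]\times[0,1]^b$, and let $1\le p<\infty$. Then*
$$\lim_{n\to\infty}\frac{-\log e_p(n)}{\log n}=\beta_p(\nu).$$
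*Moreover, there is a sequential design whose estimate $\hat v_n$ after exactly $n$ evaluations almost surely satisfies $\|\hat v_n-v^\star\|_{L^p}=O(n^{-\beta})$ for every $\beta<\beta_p(\nu)$.*

We describe the strategy first and then prove three lemmas, from which the theorem follows.

### 3.2. A bisection strategy based on stable points.

Fix a small dyadic accuracy $\varepsilon$, and put
$$\ell=\log(1/\varepsilon),\qquad\Lambda=\exp(\ell^{2/3}),\qquad\zeta=\begin{cases}\theta,&\nu\le2,\\1/(\nu-1),&\nu>2.\end{cases}$$
We write $x\preceq y$ if $x\le\Lambda^Cy$ for all small $\varepsilon$. Note that $\Lambda=\varepsilon^{-o(1)}$ and that $\Lambda$ eventually exceeds every power of $\ell$.

Let $\eta_{\max}$ be the largest dyadic length with $\Lambda^2\eta_{\max}^\gamma\le1$. Let $\eta_{\min}$ be the largest with $\eta_{\min}^\gamma\le\varepsilon^{p+\zeta}$. The strategy starts by *testing* all dyadic intervals of $A$ of length $\eta_{\max}$. An accepted interval comes with an estimate of $v^\star$ on it. A rejected interval is bisected and both halves are tested. On a rejected interval of length $\eta_{\min}$ we stop and set $\hat v=0$.

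The test of an interval $I$, of length $\eta$ and left endpoint $\alpha_I$, has two steps.

**Search.** Put $Y=Z(\alpha_I,\cdot)$, and consider the metric $d(v,w)=\ell^2\omega(\eta)\,\omega(|v-w|)$. At level $r=1$, the only active cube is $V$. At each level $r$, compute $P_Q=\Pi_QY$ on every active cube $Q$. Keep $Q$ if it contains a point $v$, called a *witness*, such that
$$P_{Q'}(w)\le P_Q(v)+2\Lambda r^\nu+d(v,w)\quad\text{for all active }Q'\text{ and all }w\in Q'.\tag{3.1}$$
Let $K_r$ be the union of the kept cubes. It is nonempty, because a cube with the largest interpolated value is kept. The dyadic children of the kept cubes are the active cubes at level $r/2$.

The search runs down to the level $r_0$ defined as follows. If $\nu\le1$, then $r_0=\varepsilon\eta$. If $\nu>1$, then $r_0$ is the smallest dyadic length with $r_0^\theta\ge\Lambda^2\eta$. In both cases
$$\Lambda^2\eta^\gamma\le r_0^\theta.\tag{3.2}$$

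**Decision, for $\nu\le2$.** Accept $I$ if $\operatorname{diam}K_{r_0}\le\varepsilon$. The estimate on $I$ is then a constant, namely a point of $K_{r_0}$.

**Decision, for $\nu>2$.** Here $r_0\ge\eta$. Continue the search to the first level $r\le r_0$ at which $\operatorname{diam}K_r>4r$ or $r=\eta$. Let $R$ be the smallest dyadic length with $R\ge\operatorname{diam}K_r$. Choose a cube $B=I'\times Q\subset A\times V$ of side $R$ that contains $I\times K_r$, and compute $P=\Pi_BZ$. For $\alpha\in I$, put
$$\mathcal C(\alpha)=\{v\in Q:\ \nabla_vP(\alpha,v)\cdot(w-v)\le\Lambda R^{\nu-1}|w-v|\ \text{ for all }w\in Q\}.$$
Accept $I$ if $\operatorname{diam}\mathcal C(\alpha)\le\varepsilon$ for all $\alpha\in I$. The estimate $\hat v(\alpha)$ is then a maximizer of $P(\alpha,\cdot)$ over $Q$, which belongs to $\mathcal C(\alpha)$.

All choices are made lexicographically. The outcome of the test of $I$ is a function of $Z$, whether or not the strategy actually performs that test.

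### 3.3. Cost and reliability of the tests.

Fix an integer $K$ such that all lengths used above are at least $\varepsilon_*=\varepsilon^K$. Let $\Omega_\varepsilon$ be the event that $\Xi\le\ell$ and
$$M_{Z(\alpha,\cdot)}(5r^\theta/\Lambda,\,r)<\Lambda\quad\text{for all }\alpha\in A\cap\varepsilon_*\mathbb Z\text{ and all dyadic }r\ge\varepsilon_*.\tag{3.3}$$
Apply Proposition 2.3(ii) with $L=\Lambda$, $u=\ell^2$, and $m=\lceil\sqrt\ell\,\rceil$. Each condition in (3.3) fails with probability at most $e^{-c\ell^{7/6}}$, and there are at most $\varepsilon^{-C}$ conditions. Hence $\mathbb P(\Omega_\varepsilon^c)$ tends to zero faster than every power of $\varepsilon$.

**Lemma 3.2.** *On $\Omega_\varepsilon$, every test uses $\preceq1$ evaluations, and $|\hat v-v^\star|\le\varepsilon$ on every accepted interval.*

*Proof.* Let
$$\mathcal E_I=\{v:\ Y(w)\le Y(v)+d(v,w)\text{ for all }w\in V\}.$$
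By Lemma 2.1(i), this set contains every maximizer of $Z(\alpha,\cdot)$ for every $\alpha\in I$. By Lemma 2.1(ii), $|P_Q-Y|\le\Lambda r^\nu$ on each active cube. A point of $\mathcal E_I$ in an active cube is therefore a witness, and induction gives $\mathcal E_I\subset K_r$ at every level. This proves the accuracy claim for $\nu\le2$.

For $\nu>2$, Lemma 2.1(ii) gives $|\nabla_v(P-Z)\cdot y|\le\Lambda R^{\nu-1}|y|$ on $B$ for all $y\in\mathbb R^b$. The first-order optimality condition then shows that $v^\star(\alpha)\in\mathcal C(\alpha)$, which proves the accuracy claim. We also obtain
$$\nabla_vZ(\alpha,v)\cdot(w-v)\le2\Lambda R^{\nu-1}|w-v|\qquad(v\in\mathcal C(\alpha),\ w\in Q).\tag{3.4}$$

Next we show that witnesses are stable points. Given $w\in V$, let $w^*$ maximize $Y$ over the compact set $\{w':Y(w')\ge Y(w)+d(w,w')\}$. The triangle inequality shows that $w^*\in\mathcal E_I$, so $w^*$ lies in an active cube. For a witness $v$ at level $r$, (3.1) now gives
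$$Y(w)\le Y(w^*)-d(w,w^*)\le Y(v)+4\Lambda r^\nu+d(v,w).\tag{3.5}$$
For every dyadic $r'\ge\varepsilon_*$, the bound on $\omega$ gives
$$d(v,w)\le\Lambda\eta^\gamma\max(r',|v-w|)^\gamma.\tag{3.6}$$
Thus every witness at level $r$ belongs to
$$\mathcal S_Y(t',r'),\qquad t'=4\Lambda r^\nu r'^{-\gamma}+\Lambda\eta^\gamma.\tag{3.7}$$

Let $r\ge r_0$. If $\Lambda^{2/\nu}r>1$, there are only $\preceq1$ cubes of side $r$. Otherwise, let $r'$ be the smallest dyadic length with $r'\ge\Lambda^{2/\nu}r$. By (3.2), $t'\le5r'^\theta/\Lambda$. By (3.3), at most $\Lambda(r'/r)^b\preceq1$ cubes are kept. The search goes below $r_0$ only while $\operatorname{diam}K_r\le4r$, so each such level has a bounded number of active cubes. There are $O(\ell)$ levels in all. ∎

**Lemma 3.3.** *For every dyadic interval $I$ of length $\eta\in[\eta_{\min},\eta_{\max}]$,*
$$\mathbb P(\Omega_\varepsilon,\ I\text{ is rejected})\preceq\eta^\gamma\varepsilon^{-\zeta}.$$

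*Proof.* Suppose first that $\nu\le2$. If $r_0>\varepsilon/4$, then $\nu>1$ and $\varepsilon^\theta\preceq r_0^\theta\preceq\eta$, so there is nothing to prove. Otherwise, rejection produces two witnesses at level $r_0$ that are more than $\varepsilon/2$ apart. Let $r'$ be the largest dyadic length with $C_0r'\le\varepsilon/2$. In (3.7) we have $t'\preceq\eta^\gamma$. Indeed, $r_0^\nu r'^{-\gamma}\le C\eta^\nu$ if $\nu\le1$, and $r_0^\nu r'^{-\gamma}\le Cr_0^\theta\preceq\eta$ if $\nu>1$. Proposition 2.3(i) gives the claim.

Now let $\nu>2$ and $\mu=\min(\nu-2,1)$. Rejection is impossible when $R\le\varepsilon$. Fix a dyadic $R\ge\max(\eta,\varepsilon)$, and put
$$\lambda=R^\mu+R^{\nu-1}/\varepsilon.$$
We will prove that
$$\mathbb P(\Omega_\varepsilon,\ I\text{ is rejected with this value of }R)\preceq\frac\eta R\min(1,\lambda).\tag{3.8}$$
This suffices. There are $O(\ell)$ values of $R$, and
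$$R^{-1}\min(1,\lambda)\le R^{\mu-1}+\min(R^{-1},R^{\nu-2}/\varepsilon)\le2\varepsilon^{-1/(\nu-1)},$$
where we used $R\ge\varepsilon$ and $(1-\mu)(\nu-1)\le1$.

To prove (3.8), we show that rejection requires both a near tie and a near degeneracy, and that their probabilities multiply. Let $\mathcal G\subset V$ be a regular grid of mesh comparable to $R$ such that every point of $V$ is within Euclidean distance $R/32$ of $\mathcal G$. In Steps 1 and 2 we work on the event in (3.8), and we write $v^\circ=a(Y)\in K_r$.

*Step 1: a near tie.* For $z\in\mathcal G$, define
$$\Gamma_z=\max_{|w-z|_2\ge R/16}Y(w)-\max_{|w-z|_2\le R/32}Y(w).$$
Suppose that $R>4\eta$. Then the search stopped with $\operatorname{diam}K_r>4r$, so some witness $v$ satisfies
$$|v-v^\circ|\ge\tfrac12\operatorname{diam}K_r-r\ge R/8.$$
By (3.5), (3.6), and $r^\nu\le r_0^\theta R\preceq\eta R$, we have $Y(v^\circ)-Y(v)\preceq\eta R$. Choose $z\in\mathcal G$ with $|z-v|_2\le R/32$. Then the event
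$$T_z=\{0\le\Gamma_z\le\Lambda^C\eta R\}$$
occurs. If $R\le4\eta$, let $T_z$ be the sure event and choose $z\in\mathcal G$ with $|z-v^\circ|_2\le R/32$. In both cases, every point of $B$ is at distance less than $2R$ from $(\alpha_I,z)$.

*Step 2: a near degeneracy.* Let $F=\{i:2R\le z_i\le1-2R\}$, and write $\nabla_F$ and $\nabla_F^2$ for the gradient and Hessian in these coordinates. Let $D_z$ be the event that at least one of the following holds.

(a) $|\nabla_FY(z)|\le\Lambda^2R$, and $|\partial_iY(z)|\le\Lambda^2R$ for some $i\notin F$.

(b) $F\ne\emptyset$, and some point $\bar z$ that agrees with $z$ on $F$ and has its other coordinates in $\{0,1\}$ satisfies
$$|\nabla_FY(\bar z)|\le\Lambda^2R,\qquad|\mathbf e\cdot\nabla_FY(\bar z)|\le\Lambda^3R\lambda.$$
Here $\mathbf e$ is a unit eigenvector for the largest eigenvalue of $\nabla_F^2Y(\bar z)$, chosen as a measurable function of the traceless part of that matrix.

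We claim that $D_z$ occurs. By Lemma 2.1(iii), over a distance $2R$ the gradient of $Z$ varies by at most $\Lambda R$, and its Hessian by at most $\Lambda R^\mu$ in operator norm. The coordinates of $v^\circ$ in $F$ lie in $(0,1)$. Hence $\nabla_FY(v^\circ)=0$, the matrix $\nabla_F^2Y(v^\circ)$ is negative semidefinite, and $|\nabla_FY(z)|\le\Lambda R$.

Assume that (a) fails. For each $i\notin F$, the derivative $\partial_{v_i}Z$ then has constant sign on $B$ and exceeds $2\Lambda R^{\nu-1}$ in absolute value. This has two consequences. First, $v_i^\circ\in\{0,1\}$, and we set $\bar z_i=v_i^\circ$. Second, by (3.4), all points of $\mathcal C(\alpha)$ have the same $i$th coordinate.

Since $I$ is rejected, some $\mathcal C(\alpha)$ contains points $v,w$ with $|v-w|>\varepsilon$. They differ only on $F$, so $F\ne\emptyset$. Adding (3.4) for $(v,w)$ and for $(w,v)$ gives
$$(\nabla_vZ(\alpha,w)-\nabla_vZ(\alpha,v))\cdot(w-v)\ge-4\Lambda R^{\nu-1}\varepsilon^{-1}|w-v|_2^2.$$
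Thus the largest eigenvalue of $\nabla_F^2Z$ is at least $-4\Lambda R^{\nu-1}/\varepsilon$ somewhere in $B$, and it is at most $0$ at $(\alpha_I,v^\circ)$. At $(\alpha_I,\bar z)$, its absolute value is therefore at most $4\Lambda\lambda$. The points $v^\circ$ and $\bar z$ differ only on $F$, so Taylor's formula gives
$$0=\nabla_FY(\bar z)+\nabla_F^2Y(\bar z)\,(v^\circ-\bar z)_F+O(\Lambda R^{1+\mu}).$$
Taking the scalar product with $\mathbf e$ gives the second inequality in (b). The first follows from $\nabla_FY(v^\circ)=0$. This proves the claim.

*Step 3: probabilities.* Fix $z\in\mathcal G$. By stationarity, the gradient of $Y$ at a point is a nondegenerate Gaussian vector independent of the Hessian at that point. So (a) has probability $\preceq R^{|F|+1}$, and (b) has probability $\preceq R^{|F|}\min(1,\lambda)$. As $R\le\min(1,\lambda)$, we get
$$\mathbb P(D_z)\preceq R^{|F|}\min(1,\lambda).$$

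Let $\phi(w)=|w-z|_2^2$, whose norm in $\mathcal H_V$ is bounded uniformly in $z$. Write $Y=\xi\phi/\|\phi\|+Y'$, with $\xi$ standard normal and independent of $Y'$. We have $\nabla\phi(z)=0$ and $\nabla_F\phi(\bar z)=0$, and $\nabla_F^2\phi$ is a multiple of the identity. Hence $D_z$ depends only on $Y'$. On the other hand, $\Gamma_z$ increases with $\xi$ at a rate of at least $cR^2$. Therefore $\mathbb P(T_z\mid Y')\preceq\eta/R$, a bound that is trivial when $R\le4\eta$. It follows that
$$\mathbb P(T_z\cap D_z)\preceq\frac\eta R\,R^{|F|}\min(1,\lambda).$$
Each set $F$ arises from at most $CR^{-|F|}$ grid points. Summing over $z$ proves (3.8). ∎

### 3.4. Optimality of the convergence rate.

For $\nu<1$ the lower bound will come from Lemma 2.5. For $\nu>1$ it comes from the number of distinct values that the optimizer takes.

**Lemma 3.4.** *Let $\nu>1$ and $0<s<\min(\nu-1,1)$. There is $c_s>0$ such that, for $n\ge1$, every strategy with $\mathbb EN\le n$ satisfies*
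$$\mathbb E\|\hat v-v^\star\|_{L^1}\ge c_s\,n^{-(\nu-1)/s^2}.$$

*Proof.* Let $f_0(\alpha,v)=-(v_1-\alpha)^2-\sum_{i\ge2}v_i$. Let $\Omega_0$ be the event that $\Xi\le L_0$ and that $Z-f_0$, its first derivatives in $v$, and $\partial_\alpha\partial_{v_1}(Z-f_0)$ are all bounded by $1/100$ in absolute value. By (G1) and Lemma 2.1, $\pi_0=\mathbb P(\Omega_0)$ is positive when $L_0$ is large enough.

Let $J=[1/4,3/4]$. On $\Omega_0$, for $\alpha\in J$, we have $v_i^\star(\alpha)=0$ for $i\ge2$ and $(v_1^\star(\alpha)-\alpha)^2\le1/50$. Thus $v_1^\star(\alpha)\in(0,1)$ and $\partial_{v_1}Z(\alpha,v^\star(\alpha))=0$. Moreover, $\partial_\alpha\partial_{v_1}Z\ge1$, and $\partial_{v_1}Z$ is $s$-Hölder with a deterministic constant $L_s$. For $\alpha,\alpha'\in J$, it follows that
$$|\alpha-\alpha'|\le|\partial_{v_1}Z(\alpha',v^\star(\alpha))|\le L_s|v_1^\star(\alpha)-v_1^\star(\alpha')|^s.\tag{3.9}$$

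Let $0<\delta\le r\le1$. Call $\alpha\in J$ *covered* if $v_1^\star(\alpha)$ is within $2r$ of the $v_1$-coordinate of some design point. By (3.9), on $\Omega_0$ the covered points have measure at most $NL_s(4r)^s$. Take $r=cn^{-1/s}$, with $c$ so small that $nL_s(4r)^s\le\pi_0/8$.

Suppose that $\Omega_0$ occurs, that $\alpha\in J$ is not covered, and that $|\hat v(\alpha)-v^\star(\alpha)|\le\delta$. Then two things hold:

- $\hat v_1(\alpha)$ is at distance more than $r$ from all the $v_1$-coordinates of the design;
- $|\partial_{v_1}Z(\alpha,\hat v(\alpha))|\le L_s\delta^s$.

The first is determined by the data. When it holds, apply (G2) to $h=\varphi((v_1-\hat v_1(\alpha))/r)$, where $\varphi$ is supported in $[-1,1]$ and $\varphi'(0)=1$. By (2.2), the derivative in the second item has conditional standard deviation at least $cr^{\nu-1}$. So both hold with probability at most $CL_s\delta^sr^{1-\nu}$. This is at most $\pi_0/4$ if $\delta=c'r^{(\nu-1)/s}$ with $c'$ small, and this choice satisfies $\delta\le r$.

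Integrating over $J$, which has length $1/2$, we obtain
$$\int_J\mathbb P(\Omega_0,\ |\hat v(\alpha)-v^\star(\alpha)|>\delta)\,d\alpha\ge\frac{\pi_0}2-\frac{\pi_0}8-\frac{\pi_0}8=\frac{\pi_0}4.$$
Hence $\mathbb E\|\hat v-v^\star\|_{L^1}\ge\pi_0\delta/4$. ∎

*Proof of Theorem 3.1.* Consider the strategy of section 3.2. The number of tests is at most $1/\eta_{\max}\preceq1$ plus twice the number of rejections. The cost never exceeds $\varepsilon^{-C}$, so $\Omega_\varepsilon^c$ contributes $o(1)$ to its mean. By Lemmas 3.2 and 3.3,
$$\mathbb EN\preceq1+\sum_{\eta\ge\eta_{\min}\text{ dyadic}}\eta^{\gamma-1}\varepsilon^{-\zeta}\preceq\eta_{\min}^{\gamma-1}\varepsilon^{-\zeta}\preceq\varepsilon^{-1/\beta_p(\nu)},\tag{3.10}$$
with the convention $1/\infty=0$. On $\Omega_\varepsilon$, an error larger than $\varepsilon$ occurs only in a rejected interval of length $\eta_{\min}$. Errors never exceed $1$, so
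$$\mathbb E\|\hat v-v^\star\|_{L^p}^p\preceq\varepsilon^p+\eta_{\min}^\gamma\varepsilon^{-\zeta}+\mathbb P(\Omega_\varepsilon^c)\preceq\varepsilon^p.\tag{3.11}$$
Since $\Lambda=\varepsilon^{-o(1)}$, these bounds give $e_p(n)=O(n^{-\beta})$ for every $\beta<\beta_p(\nu)$.

For the converse when $\nu>1$, let $s\uparrow\min(\nu-1,1)$ in Lemma 3.4. When $\nu<1$, integrate Lemma 2.5 over $\alpha$ to get
$$6^pe_p(n)^p\ge\frac{c_1\rho^\nu}{\log(1/\rho)}-2c_2n\rho.$$
The choice $\rho=(n\log^2n)^{-1/(1-\nu)}$ makes the second term negligible and gives $e_p(n)^p\ge n^{-\nu/(1-\nu)-o(1)}$. When $\nu=1$, no converse is needed.

Finally, run the strategy for $\varepsilon_j=2^{-j}$ in succession, starting from a large $j$. Let $\hat v_n$ be the output of the last run completed within $n$ evaluations. By (3.10), (3.11), Markov's inequality, and the Borel–Cantelli lemma, almost surely run $j$ costs at most $\varepsilon_j^{-1/\beta_p(\nu)-o(1)}$ and has error at most $\varepsilon_j^{1-o(1)}$. If $j$ is the last completed run, then $n$ is less than the total cost of the runs up to $j+1$. Hence $n\le\varepsilon_j^{-1/\beta_p(\nu)-o(1)}$, which proves the last assertion. ∎

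## 4. Applications to usual kriging models.

### 4.1. Comparison of the reconstruction problems.

Table 1 specializes Theorems 2.4 and 3.1 to the $L^2$ norm. In this norm, the optimizer has a strictly larger exponent than the optimum exactly when $1/2<\nu<(1+\sqrt5)/2$.

**Table 1.** *Optimal exponents of the $L^2$ risk under the prior (2.1), for any $b\ge1$.*

| Smoothness $\nu$ | $1/2$ | $1$ | $3/2$ | $2$ | $5/2$ |
|---|---|---|---|---|---|
| Optimizer, sequential design | $1/2$ | $\infty$ | $2$ | $1$ | $3/2$ |
| Optimizer, fixed design | $1/4$ | $1/2$ | $3/4$ | $1$ | $\le5/4$ |
| Optimum, either kind of design | $1/2$ | $1$ | $3/2$ | $2$ | $5/2$ |

For $\nu>1$, the first row also gives the best possible decay of the mean of the uncertainty indicator $H^{v^\star_f}$ of [9], which is the expected $L^2$ distance between the optimizers of two independent conditional simulations. By the triangle inequality, the mean of this indicator is at most twice the risk of any estimate. It is also the mean error of the randomized estimate given by one simulation, to which Lemma 3.4 applies.

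Separability matters here. Under an *isotropic* Matérn prior with $1<\nu\le2$, the optimizer's risk is at least $n^{-1-o(1)}$. To see this, repeat the proof of Lemma 3.4, defining $\Omega_0$ by $C^1$-closeness to $f_0$ and a bound on the $s$-Hölder constant of $\nabla Z$. Call $\alpha$ covered when it is not $r$-free, so that $r=c/n$ is allowed. Take for $h$ a bump of radius $r$ in all variables, whose norm in $H^{\nu+(b+1)/2}$ is at most $Cr^{-\nu}$. Then $\delta$ is of order $n^{-(\nu-1)/s}$, and we let $s\uparrow\nu-1$.

### 4.2. The shape of the profile optimizer.

Profile optimizers are usually drawn as curves. Under the prior (2.1) with $\nu<2$, their values form a much thinner set. Let $\mathcal R$ be the set of all $v\in V$ that maximize $Z(\alpha,\cdot)$ for at least one $\alpha$.

**Corollary 4.1.** *Under the prior (2.1) with $\nu\le2$, the upper box dimension of $\mathcal R$ is almost surely at most $\max(\nu-1,0)$. If $1<\nu\le2$, then with positive probability its Hausdorff and box dimensions both equal $\nu-1$.*

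*Proof.* Let $\eta$ be the largest dyadic length with $\Lambda^2\eta^\gamma\le\varepsilon^\theta$. On $\Omega_\varepsilon$, the set $\mathcal R$ is contained in the union of the sets $\mathcal E_I$ over the $1/\eta$ dyadic intervals of length $\eta$. By (3.6) and (3.3), each of these sets meets fewer than $\Lambda$ dyadic cubes of side $\varepsilon$. Since $\theta/\gamma=\theta$, the set $\mathcal R$ is covered by $\preceq\varepsilon^{-\theta}$ such cubes. The Borel–Cantelli lemma gives the upper bound.

On $\Omega_0$, (3.9) shows that $v^\star(\alpha)\mapsto\alpha$ is an $s$-Hölder map from a subset of $\mathcal R$ onto $J$. Hence the Hausdorff dimension is at least $s$, for every $s<\nu-1$. ∎

In particular, for $\nu<2$ the set $\mathcal R$ is almost surely totally disconnected, so $v^\star$ is constant on every interval on which it is continuous. The second assertion cannot hold almost surely, because by (G1) the optimizer stays at one vertex of $V$ with positive probability.

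The closest precedent comes from the inviscid Burgers equation. There one maximizes $\alpha v-v^2/2-U(v)$ over a scalar $v$, where $U'$ is a fractional Brownian motion of index $H$, and the maximizers form a set of dimension $H$. This was proved by Sinai [15] for $H=1/2$ and by Molchan [13] in general. The lower bound is due to Handa [11], whose argument (3.9) adapts. Corollary 4.1 is the counterpart, with $H=\nu-1$, for a random nonlinear dependence on $\alpha$ and any number of nuisance variables.

## 5. Conclusions.

We have determined the optimal exponent for reconstructing a profile optimizer under a separable Matérn prior with a scalar decision parameter. The result holds for every smoothness, every number of nuisance variables, and every $p\in[1,\infty)$. It supports the suggestion in [9] that the optimizer deserves strategies of its own: under the separable Matérn 3/2 prior, fixed designs already have the optimal exponent for the optimum, while sequential design raises the $L^2$ exponent for the optimizer from $3/4$ to $2$.

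The results are asymptotic. They assume exact evaluations and a known prior, and they count evaluations but not computation. The upper bound on the risk uses a budget that holds on average; for a deterministic budget we proved the almost sure rate. The strategy of section 3.2 was designed for the proof, and its subpolynomial overhead is large. It remains open whether PEI, or a practical criterion based on the uncertainty of the optimizer, attains the exponent $\beta_p(\nu)$. The case of several decision parameters, where jumps occur along hypersurfaces, is also open.
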